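\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Problem}{\bf Problem}
\newtheorem{Definition}{\bf Definition}
\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Corollary}{\bf Corollary}
\newtheorem{Proposition}{\bf Proposition}
\newtheorem{Remark}{\bf Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{O}}
\newcommand{\V}{\mathcal{V}}

\title{Exact Capture Points under Height Variation: A Local Classification on Level Ground and an Exactly Linearizable Pendulum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The capture point of the linear inverted pendulum (LIP) is \emph{exact}: whatever the support polygon, the pendulum can stop if and only if this one point lies in the polygon. Its extensions to the variable-height inverted pendulum either lose this property or depend on the future height trajectory. This paper determines which reduced models on level ground retain it. We consider smooth 3D models with any number of freely accelerated coordinates and any state-dependent centroidal angular momentum that vanishes at rest. We classify those having an exact capture point near a regular rest state, without assuming that the point is even continuous in the state. If the angular momentum is odd in the velocities, as in every posture-based model, a single law survives. Per unit mass it reads $k=3(h-z)\dot x$, where $z$ is the height, $\dot x$ the horizontal velocity and $h$ a constant. In particular, the horizontal LIP is locally the only exact 3D point-mass model. Conversely, under this law the height may vary freely below $3h/2$, and a change of coordinates and time turns the dynamics into a linear time-invariant pendulum with linear constraints on the center of pressure, vertical force and height. Assuming sustained contact and sufficient friction, we obtain for this model an exact capture basin, a balance controller that needs no knowledge of the future height, and convex gait generation for a fixed contact schedule in the new time.
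\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{A}{legged} robot that is pushed must decide at once whether it can stop on its present support and, if not, where to step. Capturability \cite{Koolen12} makes this question precise. Because it is intractable for a full robot, it is usually posed for a reduced model, and much of the value of such a model lies in how simply it answers.

The linear inverted pendulum (LIP) \cite{Kajita01} gives the simplest possible answer. One point on the ground, the instantaneous capture point (ICP) \cite{Hof05,Pratt06}, is computed from the state alone, and the state is capturable exactly when that point lies in the support polygon. The same point serves for every polygon. This is why it can be used for foot placement, and why feeding it back gives the largest basin of attraction \cite{Sugihara09}. The price is a constant center of mass (CoM) height.

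Many attempts have been made to remove this restriction. For a planar point mass on a prescribed curve, the orbital energy of Pratt and Drakunov \cite{Pratt07} determines where to step, and Ramos and Hauser \cite{Ramos15} compute capture points along curved paths. When the height is a control, one obtains the variable-height inverted pendulum (VHIP). With unbounded leg stiffness, its capture points are known to fill a segment \cite{Koolen16,Garcia19}. Under input limits, its capture basin was approximated by sums-of-squares programming in \cite{Posa17}. Liu, Chen, Wensing and Zhang \cite{Liu21} took an axiomatic route. They isolated two properties of the ICP and found the unique state function of the VHIP that has them, the instantaneous capture input (ICI). The ICI yields a closed-form inner approximation of the capture basin, but not the basin itself.

A second line of work generalizes the dynamics of the ICP. The time-varying divergent component of motion (DCM) \cite{Hopkins14,Caron20a} characterizes capturability, but it involves an auxiliary variable that encodes the future leg stiffness. The 3D DCM \cite{Englsberger15} has linear dynamics, but its center of pressure (CoP) constraint is nonlinear \cite{Caron20b}. These developments raise a basic question. Is an exact capture point incompatible with height variation, or has it been sought in the wrong model?

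We answer this question for level ground by treating exactness as an axiom, in the spirit of \cite{Liu21}, and solving for the \emph{model}. There are three contributions. First, we classify the smooth 3D models that have an exact capture point near a regular rest state. Among time-reversible models, the centroidal angular momentum per unit mass must be three times the height deficit times the horizontal velocity. Any other posture-based 3D model has states near rest that can be stopped on either of two disjoint feet. A planar version is also proved. Second, we show that the surviving model, which we call the \emph{compensated inverted pendulum} (CIP), is an LIP of one more dimension in suitable coordinates and time. Its capture basin is therefore exact for arbitrary limits on the vertical motion, provided the height stays below $3/2$ of a reference height and friction is sufficient. Third, under the same assumptions, we give a balance controller that works with every height trajectory that comes to rest. We also show that CIP gait generation with a fixed contact schedule in the new time is convex, without approximating any of the constraints considered.

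\section{Problem Formulation}

We consider a robot in contact with a horizontal ground. The CoM has horizontal position $x\in\R^d$ and height $z>0$, where $d=2$ for a 3D robot and $d=1$ for a planar one. Forces and momenta are divided by the mass. Let $k\in\R^d$ be the horizontal part of the centroidal angular momentum, turned by a quarter turn so that $e\cdot k>0$ means tipping in the direction $e$. With the same convention,
\begin{equation*}
 \ell=z\dot x+k,\qquad L=\ell-x\dot z
\end{equation*}
are the angular momenta about the ground point below the CoM and about the origin. The Newton--Euler equations give
\begin{equation}\label{ne}
 \dot L=gx-fp,\qquad \ddot z=f-g,
\end{equation}
where $f>0$ is the vertical ground reaction force, $p\in\R^d$ is the CoP and $g$ is the gravitational acceleration. As is usual for pendulum models, the contact is assumed to supply the tangential force and yaw torque that a motion requires.

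Equations \eqref{ne} hold for every robot. A reduced model closes them by specifying how $x$, $z$ and $k$ depend on its state.

\begin{Definition}[Balance Model]\label{def_model}
A \emph{balance model} consists of
\begin{itemize}
\item an open set $Q\subset\R^n$ of postures, with smooth maps $x:Q\to\R^d$ and $z:Q\to(0,\infty)$;
\item an open set $\X\subset Q\times\R^n$ of states $s=(q,v)$ containing $Q\times\{0\}$, with a smooth map $k:\X\to\R^d$ such that $k(q,0)=0$;
\item an arbitrary set $\A\subset\X\times\R^n$ of allowed triples $(q,\dot q,\ddot q)$, on which $f=g+\ddot z>0$.
\end{itemize}
The model is \emph{reversible} if $k(q,-v)=-k(q,v)$, \emph{kinematic} if $k$ is linear in $v$, and a \emph{point mass} if $k=0$.
\end{Definition}

Subscripts $q$ and $v$ denote partial derivatives. For a function $T(q)$, we regard $\dot T=T_qv$ as a function of the state. A motion $q(\cdot)$ is \emph{admissible} if $\dot q$ is locally Lipschitz, the state remains in $\X$, and $(q,\dot q,\ddot q)\in\A$ almost everywhere. Its CoP is then determined by \eqref{ne}. The motion \emph{stops} if $(q,\dot q)\to(q^f,0)$ for some $q^f\in Q$.

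The VHIP of \cite{Liu21} is the point mass with $q=(x,z)$ and the stiffness limits
\begin{equation}\label{stiff}
 0<\lambda^-\le\lambda:=f/z\le\lambda^+.
\end{equation}
A point mass on a surface $z=z(x)$ has $q=x$; this covers the LIP and the rigid spherical pendulum. Centroidal momentum is linear in the joint velocities \cite{Orin13}, so any multibody robot whose joints are smooth functions of $q$, through inverse kinematics or virtual constraints, is a kinematic model.

\begin{Definition}[Regular Rest State]\label{def_reg}
A state $\bar s=(\bar q,0)$ is \emph{regular} if
\begin{itemize}
\item $(\bar q,0,0)$ is an interior point of $\A$;
\item there is $E\in\R^{n\times d}$ such that, at $\bar s$, $x_qE=I$ and $e\cdot\ell_vEe>0$ for all $e\neq0$.
\end{itemize}
\end{Definition}

The first condition says that no limit is active at rest. The second says that the CoM can be moved in every horizontal direction, with angular momentum in that direction. For a point mass it only asks that $x_q$ have rank $d$.

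A \emph{support polygon} $P$ is a compact convex polygon with nonempty interior, or a nondegenerate compact interval if $d=1$. The set $\A$ does not depend on $P$.

\begin{Definition}[Exact Capture Point]\label{def_ecp}
A state is \emph{$P$-capturable} if some admissible motion starting from it stops and has $p\in P$ almost everywhere. A map $\xi:\N\to\R^d$ is an \emph{exact capture point} on $\N\subset\X$ if, for every $s\in\N$ and every support polygon $P$,
\begin{equation*}
 \xi(s)\in\operatorname{int}P\ \Rightarrow\ s\text{ is $P$-capturable}\ \Rightarrow\ \xi(s)\in P.
\end{equation*}
\end{Definition}

No formula, continuity or measurability is assumed for $\xi$. Our two problems are as follows.

\begin{Problem}[Classification]\label{pro1}
Find all balance models that have an exact capture point near a regular rest state.
\end{Problem}

\begin{Problem}[Analysis and Control]\label{pro2}
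For such a model with freely variable height, find the capture basin and a balance controller, also far from rest.
\end{Problem}

Section \ref{sec_ecp} solves Problem \ref{pro1} for all 3D models and for planar kinematic models. Sections \ref{sec_ca} and \ref{sec_bc} treat Problem \ref{pro2} for the reversible solution, and Section \ref{sec_ex} gives an example.

\section{Exact Capture Points}\label{sec_ecp}

We first recall why the ICP is exact. We then state the classification and compare the result with existing concepts.

\subsection{The ICP revisited}

For the LIP, $z=h$ and $k=0$. With $T=\sqrt{h/g}$, the ICP $\xi=x+T\dot x$ obeys $\dot\xi=(\xi-p)/T$. If $\xi\in P$, the input $p=\xi$ freezes $\xi$ and the CoM converges to it. If $\xi\notin P$, every available CoP pushes $\xi$ farther away. The rate $1/T$ plays no role in this argument. What matters is that $\xi$ moves \emph{straight away from} $p$, whatever else the robot does. We will see that exactness forces this behavior, and that very few models are compatible with it.

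\subsection{Classification in three dimensions}

For a smooth function $T(q)>0$, consider the momentum law
\begin{equation}\label{law}
 (1+\dot T)\,\ell=TD\,\dot x,\qquad D:=gT-\dot z,
\end{equation}
and, where $D>0$, the point
\begin{equation}\label{xi}
 \xi=x+\frac{\ell}{D}.
\end{equation}

\begin{Theorem}[Classification]\label{thm_class}
(a) Let $d=2$, and suppose that a balance model has an exact capture point on a neighborhood of a regular rest state $\bar s=(\bar q,0)$. Then there is a smooth function $T>0$ near $\bar q$ such that, near $\bar s$, the law \eqref{law} holds and the capture point is \eqref{xi}.

(b) Conversely, let $d\in\{1,2\}$. Suppose that \eqref{law} holds on $\X$ for a smooth $T:Q\to(0,\infty)$. Then, wherever $D>0$,
\begin{equation}\label{dxi}
 \dot\xi=\frac{f}{D}\,(\xi-p).
\end{equation}
If moreover $D>0$ along every admissible motion that stops, then \eqref{xi} is an exact capture point near every regular rest state.
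\end{Theorem}

The proof is given in Appendices \ref{app_a} and \ref{app_b}. Part (a) starts from the observation that the present capture point lies in the convex hull of a later one and the CoPs used in between. This alone makes $\xi$ Lipschitz and makes $\dot\xi$ parallel to $\xi-p$. The resulting overdetermined system can be integrated explicitly.

Time reversibility leaves a single constant in place of the free function $T$.

\begin{Corollary}[Compensation Law]\label{cor_rev}
If the model in Theorem \ref{thm_class}(a) is reversible, then there is a constant $h$ such that, near $\bar s$, $z<3h/2$ and
\begin{equation}\label{three}
 k=3(h-z)\,\dot x.
\end{equation}
The capture point is
\begin{equation}\label{ecp}
 \xi=x+\frac{(3h-2z)\,\dot x}{\sqrt{g(3h-2z)}-\dot z}.
\end{equation}
In particular, if the model is a point mass, its height is constant near $\bar q$. Conversely, if a model satisfies \eqref{three} and $z<3h/2$ on $\X$, then \eqref{ecp} is an exact capture point near every regular rest state.
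\end{Corollary}

Thus, over level ground, no sloped or curved CoM surface gives a 3D point mass an exact capture point, and neither does any choice of limits on the VHIP that are inactive at rest. Height variation itself is not the obstacle, however. It only has to be accompanied by the angular momentum \eqref{three}.

\begin{Remark}
Reversibility is needed for uniqueness. A constant $T$ in \eqref{law} gives $k=(gT^2-z-T\dot z)\dot x$, under which the classical ICP stays exact. If the height varies, this law is quadratic in the velocities, so no kinematic model realizes it.
\end{Remark}

\subsection{Kinematic models and the planar case}

For kinematic models, an independent and constructive argument shows how exactness fails. It covers the planar setting of \cite{Liu21} and needs only one foot shape.

\begin{Theorem}[Two Disjoint Feet]\label{thm_feet}
Let $d\in\{1,2\}$, let $\bar s$ be a regular rest state of a kinematic model, and let $P_0$ be any support polygon. Then at least one of the following holds.
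\begin{itemize}
\item[(i)] Near $\bar s$ the law \eqref{three} holds, where $h$ is a constant if $d=2$ and a smooth function $h(x)$ if $d=1$.
\item[(ii)] There are states arbitrarily close to $\bar s$ that are capturable on each of two disjoint congruent copies of $P_0$.
\end{itemize}
\end{Theorem}

In case (ii) no point can lie in all capturing polygons. The planar law in case (i) is also sufficient.

\begin{Proposition}\label{prop_planar}
Let $d=1$ and $k=3(h(x)-z)\dot x$ on $\X$, where $h:\R\to\R$ is smooth and $2z(q)<3\inf h$ for all $q\in Q$. Then the model has an exact capture point near every regular rest state.
\end{Proposition}

Both results are proved in Appendix \ref{app_c}. Behind Proposition \ref{prop_planar} is the fact that, for a CoP fixed at the origin,
\begin{equation*}
 \tfrac12L^2+gx^2z-3g\int_0^x u\,h(u)\,du
\end{equation*}
is conserved along \emph{every} height trajectory. On the curve $z=h(x)$, where $k=0$, this is the orbital energy of \cite{Pratt07}. The compensation law extends that conservation law off the curve.

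\subsection{Comparison to the ICI and the DCM}

At $z=h$ and $\dot z=0$, the point \eqref{ecp} equals the ICP and the horizontal part of the ICI. Like the ICI, it depends only on the state and is stationary when used as the CoP. However, the horizontal part of the ICI also drifts when the stiffness departs from its ICI value \cite{Liu21}, whereas the vertical force only changes the rate in \eqref{dxi}. The horizontal part of the time-varying DCM obeys an equation of the form \eqref{dxi}, but it is not a function of the state \cite{Garcia19}. It gives an exact test once the future height has been fixed, by a plan or by a vertical feedback law. Fixing it violates the first condition of Definition \ref{def_reg}, so there is no conflict with Corollary \ref{cor_rev}.

\section{Capturability Analysis via Exact Linearization}\label{sec_ca}

The \emph{compensated inverted pendulum} (CIP) is the model with $q=(x,z)$, $0<z<3h/2$, unrestricted velocities, and the law \eqref{three} with a constant $h>0$. By \eqref{ne}, its equations of motion are
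\begin{equation}\label{cip}
 (3h-2z)\,\ddot x=f(x-p)+3\dot z\dot x,\qquad \ddot z=f-g.
\end{equation}
We show that this nonlinear system is a linear one in disguise, and then read off its capture basin. From now on $d\in\{1,2\}$ and the results are not restricted to states near rest.

\subsection{Linearizing coordinates}

For any motion with $z<3h/2$, define
\begin{equation}\label{clock}
 T=\sqrt{\frac{3h-2z}{g}},\qquad \tau=\int_0^t\frac{dt}{T},
\end{equation}
and the following vectors in $\R^{d+1}$:
\begin{equation}\label{coord}
 X=T\begin{bmatrix}x\\1\end{bmatrix},\quad
 Y=\frac1g\begin{bmatrix}L\\-\dot z\end{bmatrix},\quad
 U=\frac{fT}{g}\begin{bmatrix}p\\1\end{bmatrix}.
\end{equation}
A prime on these quantities denotes $d/d\tau$. Let
\begin{equation*}
 \kappa=k+3(z-h)\dot x
\end{equation*}
be the deviation from the compensation law.

\begin{Theorem}[Exact Linearization]\label{thm_lin}
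Every admissible motion of every balance model satisfies, as long as $z<3h/2$,
\begin{equation}\label{linfull}
 X'=Y-\frac1g\begin{bmatrix}\kappa\\0\end{bmatrix},\qquad Y'=X-U.
\end{equation}
In particular, the CIP satisfies
\begin{equation}\label{lin}
 X''=X-U.
\end{equation}
Conversely, every solution of \eqref{lin} with locally bounded $U$, $U_{d+1}>0$ and $0<X_{d+1}<\sqrt{3h/g}$ comes from a unique solution of \eqref{cip} with $f>0$ and $0<z<3h/2$.
\end{Theorem}

\begin{IEEEproof}
The equation $Y'=T\dot Y=X-U$ is \eqref{ne}. Since $gT\dot T=-\dot z$ and $gT^2=3h-2z$,
\begin{equation*}
 gX'=gT\dot X=\begin{bmatrix}(3h-2z)\dot x-x\dot z\\-\dot z\end{bmatrix}
 =\begin{bmatrix}L-\kappa\\-\dot z\end{bmatrix}.
\end{equation*}
Conversely, $X$ determines $T$, $x$, $z$ and $t=\int T\,d\tau$. The same computation, applied to this curve with $\kappa=0$, shows that its force and CoP are those encoded by $U=X-X''$.
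\end{IEEEproof}

Combining a central projection with a change of time is a classical device of Appell \cite{Appell90}. Here it reveals the meaning of \eqref{ecp}. The divergent component of \eqref{linfull} is
\begin{equation}\label{dcm}
 X+Y=\frac Dg\begin{bmatrix}\xi\\1\end{bmatrix},
\end{equation}
with $D$ and $\xi$ as in \eqref{law}--\eqref{xi}. Hence the exact capture point is the central projection of the DCM of a linear pendulum. The boundedness argument used for the VHIP in \cite{Caron20a} now applies to any model.

\begin{Corollary}[Exchange between Height and Hip]\label{cor_any}
Suppose that an admissible motion of any balance model stops with $p\in P$, and that its height, including the limit, stays below $3h/2$. Then $D(0)>0$ and the point \eqref{xi} satisfies
\begin{equation}\label{exch}
 \xi(0)-\frac1{D(0)}\int_0^\infty e^{-\tau}\kappa\,d\tau\ \in\ P.
\end{equation}
\end{Corollary}

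\begin{IEEEproof}
Along the motion, $\tau\to\infty$, and $X+Y$ and $\kappa$ are bounded. Integrating \eqref{linfull} gives
\begin{equation*}
 (X+Y)(0)=\int_0^\infty e^{-\tau}\Big(U+\frac1g\begin{bmatrix}\kappa\\0\end{bmatrix}\Big)d\tau.
\end{equation*}
The last row reads $D(0)/g=\int e^{-\tau}U_{d+1}\,d\tau>0$. Dividing the other rows by it shows that the left side of \eqref{exch} is a weighted average of $p$.
\end{IEEEproof}

Apart from the clock $\tau$, height variation and angular momentum thus enter the capture condition only through $\kappa$. Carrying the CoM a distance $\delta$ above $h$ is worth an angular momentum of exactly $3\delta\dot x$. The CIP is the model in which the two effects cancel.

\subsection{The capture basin}

Let the limits $\A$ of the CIP be arbitrary conditions on $(z,\dot z,\ddot z)$ that imply $f>0$. A \emph{stopping height trajectory} is a trajectory in $(0,3h/2)$ that satisfies these limits and converges to rest at a height in $(0,3h/2)$. Let $\V$ be the set of initial values $(z,\dot z)$ of such trajectories.

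\begin{Theorem}[Exact Capture Basin]\label{thm_basin}
For the CIP with such limits, $D>0$ on $\V$, and a state is $P$-capturable if and only if
\begin{equation*}
 (z,\dot z)\in\V\quad\text{and}\quad\xi\in P,
\end{equation*}
with $\xi$ given by \eqref{ecp}. In that case the constant CoP $p=\xi(0)$ stops the CIP along every stopping height trajectory from $(z,\dot z)$.

For the limits \eqref{stiff} with $g/\lambda^-<3h/2$, the capture basin is
\begin{equation}\label{basin}
 \{\xi\in P,\ \ \lambda^-\le\xi_\lambda\le\lambda^+\},
\end{equation}
where $\xi_\lambda=\omega^2$ and $\omega$ is the positive root of $z\omega^2+\dot z\omega=g$.
\end{Theorem}

The proof is in Appendix \ref{app_d}. The function $\xi_\lambda$ is the stiffness part of the ICI, and its role in the vertical motion is due to \cite{Liu21}. The pair $(\xi,\xi_\lambda)$ is an ICI of the CIP. The criterion ``the ICI lies in the input set,'' which is only sufficient for the VHIP, is therefore necessary and sufficient for the CIP.

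\begin{Remark}[Where to Step]
The law \eqref{three} is unchanged when $z$ and $h$ are both measured from a level $\zeta$. The same robot therefore has an exact capture point for a horizontal foothold at any level $\zeta<z$ with $\mu=3h-2z-\zeta>0$. For states whose vertical motion can be stopped on that foothold, the point is $x+\mu\dot x/(\sqrt{g\mu}-\dot z)$.
\end{Remark}

\section{Balance Control and Gait Generation}\label{sec_bc}

We now carry the two main design tools of the LIP, capture point feedback and convex pattern generation, over to the CIP.

\subsection{Feedback without knowledge of the future height}

Fix a target $x^d\in\operatorname{int}P$ and a gain $K>1$. Define
\begin{equation*}
 \gamma(\xi)=\inf\{r>0\mid\xi-x^d\in r(P-x^d)\},
\end{equation*}
so that $P=\{\gamma\le1\}$. Consider the saturated feedback
\begin{equation}\label{ctrl}
 p=x^d+\frac{K(\xi-x^d)}{\max\{1,K\gamma(\xi)\}}.
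\end{equation}

\begin{Theorem}[Separation]\label{thm_ctrl}
Let the CIP follow any stopping height trajectory. The feedback \eqref{ctrl} keeps $p\in P$, and it achieves $(x,\dot x)\to(x^d,0)$ whenever $\xi(0)\in\operatorname{int}P$. If $\xi(0)\notin\operatorname{int}P$, no CoP signal in $P$ achieves this along any stopping height trajectory.
\end{Theorem}

The proof is in Appendix \ref{app_d}. The height can thus be assigned to another task, or to an operator, without any effect on the set of pushes from which the ankle controller recovers.

\subsection{Convex gait generation}

Fix support polygons $P_1,\dots,P_m$ on the ground and phase boundaries $0=\tau_0<\dots<\tau_m$ in the time \eqref{clock}. Consider CIP motions on $[0,\tau_m]$ from a given state such that:
\begin{enumerate}
\item during phase $j$, $p\in P_j$;
\item $f^-\le f\le f^+$, where $f^->0$;
\item $z^-\le z\le z^+$, where $0<z^-\le z^+<3h/2$;
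\item the duration of each phase in seconds lies in a given interval;
\item the final state has $\dot z=0$ and $\xi\in P_m$.
\end{enumerate}
One may also bound the distance from the CoM to a given ground point $a_j$ during phase $j$:
\begin{equation}\label{reach}
 |x-a_j|^2+z^2\le R^2.
\end{equation}

\begin{Theorem}[Convexity]\label{thm_cvx}
In the variables $(X,U)$, the dynamics, the initial condition and requirements 1)--5) are linear equalities and inequalities. If
\begin{equation}\label{thr}
 h\ge\frac{10\sqrt5}{27}\,R\approx0.828\,R,
\end{equation}
the feasible set remains convex when \eqref{reach} is added.
\end{Theorem}

The proof is in Appendix \ref{app_e}. The leg length limit \eqref{reach} is a main reason for varying the height in the first place, and \eqref{thr} holds when the reference posture is sufficiently upright. We make no convexity claim for friction cones, for the choice of footholds, or for the choice of the $\tau_j$.

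\begin{Remark}
The closure $L=h\dot x$, which underlies the angular momentum LIP \cite{Gong21}, also makes \eqref{ne} linear in the inputs $(fp,f)$. With variable height it requires $k=(h-z)\dot x+x\dot z$. This depends on the choice of origin and, by Theorem \ref{thm_feet}, admits no exact capture point near a regular rest state. The law \eqref{three} is invariant under horizontal translations and rotations, so it is the same in every phase of a gait.
\end{Remark}

\section{Worked Example}\label{sec_ex}

We use the planar data of \cite{Liu21}: $g=9.8\,\mathrm{m/s^2}$, $\lambda^-=12.25\,\mathrm{s^{-2}}$, $\lambda^+=19.6\,\mathrm{s^{-2}}$, and the initial state $x_0=0$, $z_0=0.6\,\mathrm m$, $\dot x_0=0.58\,\mathrm{m/s}$, $\dot z_0=0$. All values below follow from closed formulas.

\subsection{VHIP versus CIP}

Apply a stiffness $\lambda_1$ until time $\vartheta/\sqrt{\lambda_1}$ and a stiffness $\lambda_2$ afterwards, and put $r=\sqrt{\lambda_1/\lambda_2}$. The height comes to rest when
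\begin{equation*}
 \cosh\vartheta+r\sinh\vartheta=C:=\frac{g/\lambda_2-g/\lambda_1}{z_0-g/\lambda_1}.
\end{equation*}
The VHIP then stops over the constant CoP
\begin{equation*}
 p=\frac{\dot x_0\sqrt{C^2+r^2-1}}{C\sqrt{\lambda_1}}.
\end{equation*}
The rising motion $(\lambda_1,\lambda_2)=(\lambda^+,\lambda^-)$ has $C=3$ and $p=0.1353\,\mathrm m$. The crouching motion $(\lambda^-,\lambda^+)$ has $C=3/2$ and $p=0.1513\,\mathrm m$. The same VHIP state is thus capturable on two disjoint feet, as in Theorem \ref{thm_feet}.

For the CIP with $h=0.6\,\mathrm m$, both motions stop over the same point $\xi=0.1435\,\mathrm m$, and so does every other stopping height trajectory. The compensation does not enlarge the set of recoverable pushes here. It makes that set independent of what the height does, and any additional braking must be requested explicitly through $\kappa$ in \eqref{exch}.

\subsection{Size of the compensation}

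The law \eqref{three} is a linear condition on the joint velocities, of the type imposed by resolved momentum control \cite{Kajita03}. Relative to the momentum $h|\dot x|$ of the LIP, it requires the fraction $3|z-h|/h$, which is $10\%$ for a $2\,\mathrm{cm}$ deviation at $h=0.6\,\mathrm m$. A planar flywheel with inertia $J$ per unit robot mass would turn through $(3/J)\int(h-z)\,dx$. This angle returns to zero over a stride when $h$ is the mean height with respect to distance. For large height changes at speed, joint limits may prevent a given robot from following the law.

\section{Conclusion}

We have determined which smooth 3D balance models on level ground have an exact capture point near a regular rest state. Among reversible models, this happens only under the law $k=3(h-z)\dot x$, which explains why no variable-height point mass has reproduced the theory of the LIP in 3D. With this law, for heights below $3h/2$ and sufficient friction, the theory returns: linear dynamics after a change of coordinates and time, a point-in-polygon test, feedback with a maximal basin, and convex gait generation. Friction limits, flight phases, non-coplanar contacts and validation on a robot are not treated here.

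\appendices

\section{Proof of Theorem \ref{thm_class}(a)}\label{app_a}

Write $\bar x=x(\bar q)$ and $w=\dot z=z_qv$. By \eqref{ne}, the CoP is a smooth function $p(s,a)$ of the state and the acceleration $a=\ddot q$ near $(\bar s,0)$, with
\begin{equation*}
 p((q,0),0)=x(q),\qquad \partial_ap(\bar s,0)=-\ell_v(\bar s)/g.
\end{equation*}
By regularity, $\ell_v(\bar s)$ has rank two. Choose open balls $\N$ centered at $\bar s$ and $\B$ centered at $0$ such that $\xi$ is exact on $\N$, the closure of $\N\times\B$ lies in the interior of $\A$, and $\partial_ap$ has rank two there.

\emph{Step 1: the hull property.} Suppose that an admissible motion leads from $s\in\N$ to $s^+\in\N$ in finite time, with CoP in a compact convex set $C$. Then
\begin{equation}\label{hull}
 \xi(s)\in\operatorname{conv}\big(C\cup\{\xi(s^+)\}\big).
\end{equation}
Indeed, any polygon containing this hull in its interior captures $s^+$. It therefore captures $s$, and so contains $\xi(s)$. The hull is the intersection of all such polygons.

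A rest state $(q,0)\in\N$ is captured by every polygon containing $x(q)$, so $\xi(q,0)=x(q)$. A state $s$ near $\bar s$ can be joined to $\bar s$ in unit time by a cubic polynomial, whose CoP is within $O(|s-\bar s|)$ of $\bar x$. By \eqref{hull}, $\xi$ is continuous at $\bar s$.

\emph{Step 2: $\xi$ is Lipschitz near $\bar s$.} Choose $\bar a_1,\bar a_2\in\frac14\B$ such that the points $p_j=p(\bar s,\bar a_j)$ are not collinear with $\bar x$. The implicit function theorem gives smooth maps $a_j(s)$ near $\bar s$ with $a_j(\bar s)=\bar a_j$ and $p(s,a_j(s))=p_j$. There are $t_0>0$ and a neighborhood $\N_1$ of $\bar s$ such that, for $s\in\N_1$, the solution of $\ddot q=a_j(q,\dot q)$ from $s$ exists on $[0,t_0]$ and has $(q,\dot q,\ddot q)$ in a fixed compact subset of $\N\times\B$. Let $s_j$ be its final state. By \eqref{hull}, $\xi(s)$ lies on the segment $[p_j,\xi(s_j)]$.

Let $\tilde s\in\N_1$ be another state and $\delta=|\tilde s-s|$. Add to the above solution the cubic polynomial whose value and derivative are $\tilde s-s$ at time $0$ and zero at time $t_0$. After shrinking $\N_1$ with $t_0$ fixed, the sum is an admissible motion from $\tilde s$ to $s_j$. Its CoP is within $c\delta$ of $p_j$, where $c$ does not depend on $s$ or $\tilde s$. By \eqref{hull}, $\xi(\tilde s)$ is within $c\delta$ of $[p_j,\xi(s_j)]$.

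For small $\N_1$, the point $\xi(s)$ is close to $\bar x$. Hence $\xi(s)\neq p_j$, and the segment lies on the line through $p_j$ and $\xi(s)$. The two lines, for $j=1,2$, meet at $\xi(s)$ at an angle bounded away from $0$ and $\pi$. Since $\xi(\tilde s)$ is within $c\delta$ of both, $|\xi(\tilde s)-\xi(s)|=O(\delta)$ uniformly.

\emph{Step 3: a differential identity.} By Rademacher's theorem, the Lipschitz map $\xi$ is differentiable at almost every $s$ near $\bar s$. Fix such an $s$, and consider the affine functions of $a$
\begin{align*}
 F(a)&=\dot\xi=\xi_qv+\xi_va,\\
 H(a)&=f(\xi-p)=g(\xi-x)+\dot L+\xi\dot w.
\end{align*}
The linear part of $H$ is the $2\times n$ matrix
\begin{equation*}
 \theta=L_v+\xi z_q=\ell_v+(\xi-x)z_q.
\end{equation*}
After reordering the coordinates, the minor $\Delta=\theta_{11}\theta_{22}-\theta_{12}\theta_{21}$ is bounded away from zero near $\bar s$.

Take $a\in\B$ with $H(a)\ne0$, and apply \eqref{hull} to the motion $s(t)$ with constant acceleration $a$. For small $t$, it shows that $\xi(s(t))-\xi(s)$ is a nonnegative multiple of $\xi(s)-c_t$, where $c_t\to p(s,a)\neq\xi(s)$. Dividing by $t$, we find that $F(a)$ is a nonnegative multiple of $H(a)$.

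Such $a$ are dense in $\B$, so $F_1H_2=F_2H_1$ as polynomials. The polynomials $H_1,H_2$ have degree one and are not proportional. Hence $H_1$ divides $F_1$, and $F=\sigma H$ with $\sigma=\sigma(s)\ge0$ independent of $a$. Thus, almost everywhere,
\begin{equation}\label{key}
 \dot\xi=\sigma\big[g(\xi-x)+\dot L+\xi\dot w\big],\qquad \xi_v=\sigma\theta.
\end{equation}
The second equation shows that $\sigma$ is bounded and measurable.

\emph{Step 4: integration in the velocity.} For almost every $q$ near $\bar q$, \eqref{key} holds for almost every $v$ in a fixed ball about $0$. Fix such a $q$. Write $\partial_j=\partial/\partial v_j$, and note that $w_j=\partial_jw$ is constant. The functions $\theta_{ij}=\partial_jL_i+\xi_iw_j$ are Lipschitz, and
\begin{equation*}
 \partial_l\theta_{ij}-\partial_j\theta_{il}=\sigma(\theta_{il}w_j-\theta_{ij}w_l).
\end{equation*}
Put $\nu_j=\partial_j\sigma-\sigma^2w_j$ in the sense of distributions. Since $\sigma$ is bounded, $\nu_j$ acts on compactly supported Lipschitz test functions. It can therefore be multiplied by Lipschitz functions, and the product rule holds. The identity $\partial_l\partial_j\xi_i=\partial_j\partial_l\xi_i$ becomes
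\begin{equation*}
 \theta_{ij}\nu_l=\theta_{il}\nu_j,\qquad i=1,2,\quad 1\le j,l\le n.
\end{equation*}
The choice $(j,l)=(1,2)$ gives $\Delta\nu_1=\Delta\nu_2=0$, so $\nu_1=\nu_2=0$. The choice $j=1$ then gives $\theta_{11}\nu_l=\theta_{21}\nu_l=0$, so $\Delta\nu_l=0$ and $\nu_l=0$ for every $l$.

Hence $\sigma$ has the bounded weak gradient $\sigma^2z_q$. It agrees almost everywhere with a Lipschitz function, which is then a $C^1$ solution of $\sigma_v=\sigma^2z_q$. Integrating along rays from $v=0$ gives
\begin{equation}\label{sig}
 \sigma=\frac{\sigma_0}{1-\sigma_0w},\qquad \sigma_0=\sigma_0(q)\ge0,
\end{equation}
with a positive denominator. By \eqref{key} and \eqref{sig}, the $v$-derivative of $(1-\sigma_0w)\xi-\sigma_0L$ vanishes. Its value at $v=0$ is $x$. Therefore
\begin{equation}\label{gam}
 \xi-x=\sigma_0\Gamma,\qquad \Gamma:=L+w\xi=\frac{\ell}{1-\sigma_0w}.
\end{equation}

\emph{Step 5: dependence on the posture.} The map $\Gamma=\ell+w(\xi-x)$ is Lipschitz, and $\Gamma(\bar q,v)=\ell_v(\bar s)v+O(|v|^2)$. Choose a small $v^*$ with $\Gamma(\bar q,v^*)\ne0$. Evaluating \eqref{gam} at $v^*$ shows that $\sigma_0$ agrees almost everywhere with a Lipschitz function near $\bar q$. With this representative, \eqref{gam} holds everywhere near $\bar s$.

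Differentiating $\xi-x=\sigma_0\Gamma$ gives, almost everywhere,
\begin{equation*}
 (1-\sigma_0w)\dot\xi=\dot x+\dot\sigma_0\Gamma+\sigma_0(\dot L+\xi\dot w).
\end{equation*}
Comparison with \eqref{key} and \eqref{sig} yields $(g\sigma_0^2-\dot\sigma_0)\Gamma=\dot x$, that is,
\begin{equation}\label{last}
 (g\sigma_0^2-\dot\sigma_0)\,\ell=(1-\sigma_0w)\,\dot x.
\end{equation}
For almost every $q$ this holds for all small $v$, by continuity in $v$. Its first-order part is $g\sigma_0^2\,\ell_v(q,0)=x_q$, which extends to all $q$ by continuity. Since $x_q$ and $\ell_v$ are smooth and nonzero, $\sigma_0$ is positive and smooth, and \eqref{last} holds everywhere near $\bar s$. With $T=1/(g\sigma_0)$, equations \eqref{last} and \eqref{gam} are \eqref{law} and \eqref{xi}.

\section{Proofs of Theorem \ref{thm_class}(b) and Corollary \ref{cor_rev}}\label{app_b}

\subsection{Theorem \ref{thm_class}(b)}

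We have $D\xi=gTx+L$ and $\dot D=g(1+\dot T)-f$. Differentiating the first identity and using \eqref{ne} gives
\begin{equation*}
 D\dot\xi=f(\xi-p)+g\big[T\dot x-(1+\dot T)(\xi-x)\big].
\end{equation*}
The bracket vanishes by \eqref{law}, which proves \eqref{dxi}.

Along a motion that stops, $D$ is positive and bounded, and $\int_0^tf=gt+\dot z(t)-\dot z(0)\to\infty$. Hence
\begin{equation}\label{div}
 \int_0^\infty\frac fD\,dt=\infty.
\end{equation}
Suppose that the motion has $p\in P$ but $\xi(0)\notin P$. Choose $e$ and $b$ with $e\cdot\xi(0)>b\ge\max_{p\in P}e\cdot p$. By \eqref{dxi} and \eqref{div}, $e\cdot\xi-b\to\infty$. This contradicts $\xi\to x(q^f)$.

Now let $s$ be close to a regular rest state, and put $b=\xi(s)$. We stop $s$ with the constant CoP $b$. Since $x_q$ has rank $d$, we can use local coordinates $q=(x,y)$. Let $y(t)=y(0)+\dot y(0)(1-e^{-t})$, and solve
\begin{equation*}
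 \dot x=\frac{1+T_y\dot y}{T-T_x(b-x)}\,(b-x).
\end{equation*}
Near rest, this is the unique solution $\dot x$ of $T\dot x=(1+\dot T)(b-x)$, which is equivalent to $\xi=b$. In particular, the initial velocity is that of $s$. The scalar coefficient stays between two positive constants, so the motion stops. The quantities $q-\bar q$, $\dot q$ and $\ddot q$ are uniformly $O(|s-\bar s|)$, so the motion is admissible. Finally, $\xi\equiv b$ and \eqref{dxi} give $p\equiv b$.

\subsection{Corollary \ref{cor_rev}}

Apply \eqref{law} to $v$ and $-v$. Since $\ell$ is odd in $v$,
\begin{equation*}
 \frac{gT-\dot z}{1+\dot T}=\frac{gT+\dot z}{1-\dot T}
\end{equation*}
whenever $v$ is small and $\dot x\ne0$. This simplifies to $gT\dot T+\dot z=0$, which then holds for all $v$ by linearity. So $gT^2+2z$ equals a constant $3h$ near $\bar q$, and $D=gT(1+\dot T)$. Now \eqref{law} reads $\ell=(3h-2z)\dot x$, which is \eqref{three}, and \eqref{xi} becomes \eqref{ecp}. If $k=0$, then $z=h$ because $x_q\ne0$.

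Conversely, \eqref{three} implies \eqref{law} with $T$ as in \eqref{clock}. For this $T$,
\begin{equation}\label{dD}
 \dot D=D/T-f.
\end{equation}
If $D\le0$ at some time, then $D\le0$ at all later times. This is impossible along a motion that stops, where $D\to gT(q^f)>0$. Hence Theorem \ref{thm_class}(b) applies.

\section{Proofs of Theorem \ref{thm_feet} and Proposition \ref{prop_planar}}\label{app_c}

For a unit vector $e\in\R^d$ and $b\in\R$, let $u=e\cdot x$ and
\begin{equation*}
 \Lambda_b=e\cdot L+b\dot z=e\cdot\ell+(b-u)\dot z.
\end{equation*}
This is the angular momentum about the ground line $e\cdot p=b$. By \eqref{ne},
\begin{equation}\label{dLam}
 \dot\Lambda_b=g(u-b)+f\,(b-e\cdot p).
\end{equation}

\subsection{Theorem \ref{thm_feet}}

Assume that (ii) fails, so that no state in some open neighborhood $\N$ of $\bar s$ is capturable on two disjoint copies of $P_0$. Fix $e$, and use local coordinates $q=(u,y)$. Regularity is an open condition, so there is a coordinate box around $\bar q$ whose rest states are regular and lie in $\N$. On this box, write
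\begin{equation*}
 e\cdot\ell=\mu(q)\dot u+\beta(q)\cdot\dot y.
\end{equation*}
Fix $q_0=(u_0,y_0)$ in the box. By regularity, there is $\eta$ with $\mu(q_0)+\beta(q_0)\cdot\eta>0$. For $\zeta\in\R^{n-1}$, consider the path
\begin{equation*}
 \pi(r)=(u_0+r,\ y_0+r\eta+r^2\zeta).
\end{equation*}
Its initial point and initial tangent do not depend on $\zeta$.

\emph{Step 1: stopping along the path.} Put $m(r)=e\cdot\ell(\pi(r),\pi_r(r))$ and $Z(r)=z(\pi(r))$. For small $\varepsilon>0$, define
\begin{align*}
 M_\varepsilon(r)&=m(r)+(\varepsilon-r)Z_r(r),\\
 I_\varepsilon(r)&=\int_r^\varepsilon(\varepsilon-\rho)M_\varepsilon(\rho)\,d\rho,
\end{align*}
and move along the path according to
\begin{equation*}
 \dot r=\sqrt{2gI_\varepsilon(r)}\big/M_\varepsilon(r),\qquad r(0)=0.
\end{equation*}
The quotient $I_\varepsilon(r)/(\varepsilon-r)^2$ is smooth in $(r,\varepsilon)$ and equals $m(0)/2>0$ at the origin. Hence $\dot r=(\varepsilon-r)\Omega(r,\varepsilon)$ with $\Omega$ smooth and positive. The motion stops at $\pi(\varepsilon)$. It has $\dot q,\ddot q=O(\varepsilon)$, so it is admissible and its CoP is within $O(\varepsilon)$ of $x(q_0)$.

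With $b=u_0+\varepsilon$ we have $\Lambda_b=M_\varepsilon\dot r=\sqrt{2gI_\varepsilon}$, and so $\dot\Lambda_b=-g(\varepsilon-r)=g(u-b)$. By \eqref{dLam}, the CoP stays on the line $e\cdot p=u_0+\varepsilon$.

\emph{Step 2: comparing two paths.} The initial speed $\dot r(0)=\varepsilon\Omega(0,\varepsilon)$ is continuous and strictly increasing in small $\varepsilon\ge0$, and vanishes at $\varepsilon=0$. For two values of $\zeta$, every small initial speed thus corresponds to two small numbers $\varepsilon_1,\varepsilon_2$, and both motions start from the same state in $\N$.

If $\varepsilon_1\ne\varepsilon_2$, the two CoPs stay in short segments of distinct parallel lines (at distinct points if $d=1$). Cover each segment by an edge of a copy of $P_0$ that lies on the side away from the other line. These copies are disjoint and both capture the state, which was excluded.

Hence the initial speed, as a function of small $\varepsilon$, does not depend on $\zeta$. The same is true of $M_\varepsilon(0)$, and therefore of $I_\varepsilon(0)$. Direct differentiation gives
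\begin{equation*}
 \frac{d^2}{d\varepsilon^2}I_\varepsilon(0)=m(\varepsilon)+2Z(\varepsilon)-2Z(0).
\end{equation*}
So the derivatives at $r=0$ of
\begin{equation*}
 m+2Z=(\mu+2z)(\pi(r))+\beta(\pi(r))\cdot(\eta+2r\zeta)
\end{equation*}
do not depend on $\zeta$.

\emph{Step 3: conclusion.} The first derivative depends on $\zeta$ only through $2\beta(q_0)\cdot\zeta$. Thus $\beta(q_0)=0$, and since $q_0$ is arbitrary, $\beta$ vanishes on the box. The second derivative then depends on $\zeta$ only through $2\partial_y(\mu+2z)(q_0)\zeta$. Thus $\mu+2z$ is a function $3h_e(u)$ of $u$ alone, and
\begin{equation*}
 e\cdot\ell=\big(3h_e(e\cdot x)-2z\big)\,e\cdot\dot x.
\end{equation*}
For $d=1$ this is (i). For $d=2$, apply it to $e_1$, $e_2$ and $(e_1+e_2)/\sqrt2$. Since $\dot x_1$ and $\dot x_2$ are independent linear forms in $v$, the three coefficients coincide. Then $h_{e_1}(x_1)=h_{e_2}(x_2)$ on an open set, so both are constant.

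\subsection{Proposition \ref{prop_planar}}

Here $e=1$ and $u=x$. For $b\in\R$, define $G(q,b)>0$ by
\begin{equation*}
 G^2=6g\int_0^1\rho\,h\big(b+\rho(x-b)\big)\,d\rho-2gz.
\end{equation*}
The right side is positive by assumption. The function $S=(x-b)G$ satisfies
\begin{equation*}
 \tfrac12S^2=3g\int_b^x(\rho-b)h(\rho)\,d\rho-gz(x-b)^2.
\end{equation*}
Since $\ell=(3h(x)-2z)\dot x$, differentiation at fixed $b$ gives $S\dot S=g(x-b)\Lambda_b$. Hence $G\dot S=g\Lambda_b$, first for $x\ne b$ and then everywhere by continuity. With \eqref{dLam}, the function $\Psi(s,b)=\Lambda_b+S$ obeys
\begin{equation}\label{dPsi}
 \dot\Psi=(g/G)\Psi+f(b-p).
\end{equation}

At a regular rest state and $b=x$, we have $\Psi=0$ and $\partial_b\Psi=-G<0$. So $\Psi(s,\xi(s))=0$ defines a smooth function $\xi$ nearby. Suppose that $\xi(s)>\max P$, and choose $b>\max P$ slightly below $\xi(s)$. Then $\Psi(s,b)>0$. Along a motion that stops, $G$ and $\Psi$ are bounded, whereas \eqref{dPsi} with $p\in P$ would make $\Psi$ grow exponentially. So $s$ is not $P$-capturable. The case $\xi(s)<\min P$ is symmetric.

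Conversely, let $b=\xi(s)$. In coordinates $q=(x,y)$, the equation $\Psi=0$ reads
\begin{equation*}
 \dot x=\frac{G-z_y\dot y}{3h(x)-2z+(b-x)z_x}\,(b-x).
\end{equation*}
With $y(t)$ chosen as in Appendix \ref{app_b}, this defines an admissible motion that starts from $s$ and stops. By \eqref{dPsi}, its CoP is $b$.

\section{Proofs of Theorems \ref{thm_basin} and \ref{thm_ctrl}}\label{app_d}

Fix a stopping height trajectory. By \eqref{dD}, $D>0$ along it, and \eqref{div} holds. The variables $(x,\dot x)$ can then be replaced by $(x,\xi)$, and the horizontal dynamics become
\begin{equation}\label{casc}
 \dot\xi=\frac fD(\xi-p),\qquad \dot x=\frac D{gT^2}(\xi-x).
\end{equation}
The coefficient $D/(gT^2)$ has a positive limit. Consequently, $\xi\to\xi^f$ if and only if $(x,\dot x)\to(\xi^f,0)$.

\subsection{Theorem \ref{thm_basin}}

A $P$-capturable state has $(z,\dot z)\in\V$ by definition, and $\xi\in P$ by Corollary \ref{cor_any} with $\kappa=0$. Conversely, $p\equiv\xi(0)$ keeps $\xi$ constant in \eqref{casc}, so the CIP stops.

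It remains to identify $\V$ for the limits \eqref{stiff}. This was done in \cite{Liu21} without the ceiling $3h/2$, and we include a short argument. Let $\omega_\pm=\sqrt{\lambda^\pm}$ and $\delta_\pm=\dot z+\omega_\pm z-g/\omega_\pm$. Then $\dot\delta_+\le\omega_+\delta_+$ and $\dot\delta_-\ge\omega_-\delta_-$. A bounded trajectory therefore has $\delta_-\le0\le\delta_+$, which is equivalent to $\omega_-\le\omega\le\omega_+$. Conversely, in that case the constant stiffness $\xi_\lambda$ makes $z$ converge monotonically to $g/\xi_\lambda\le g/\lambda^-<3h/2$. This proves \eqref{basin}.

\subsection{Theorem \ref{thm_ctrl}}

The feedback \eqref{ctrl} is locally Lipschitz in $\xi$ and satisfies $\gamma(p)\le1$. Under it, $\xi-x^d$ keeps its direction, and $\gamma=\gamma(\xi)$ obeys
\begin{equation*}
 \dot\gamma=-\frac fD\min\{(K-1)\gamma,\ 1-\gamma\}.
\end{equation*}
By \eqref{div}, $\gamma\to0$ whenever $\gamma(0)<1$. Hence $\xi\to x^d$ and $(x,\dot x)\to(x^d,0)$.

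If $\xi(0)\notin\operatorname{int}P$, there is a unit vector $e$ with $e\cdot\xi(0)\ge b:=\max_{p\in P}e\cdot p$. By \eqref{casc}, $e\cdot\xi\ge b>e\cdot x^d$ at all times, for every CoP signal in $P$. So $\xi$ cannot converge to $x^d$.

\section{Proof of Theorem \ref{thm_cvx}}\label{app_e}

Write $X=(\hat X,T)$ and $U=(\hat U,W)$, so that
\begin{equation*}
 x=\frac{\hat X}T,\quad z=\frac{3h-gT^2}2,\quad p=\frac{\hat U}W,\quad f=\frac{gW}T,
\end{equation*}
and $\dot z=-gT'$. By Theorem \ref{thm_lin}, the dynamics are \eqref{lin}, and the initial state fixes $X(0)$ and $X'(0)$. Let $P_j=\{p\mid A_jp\le b_j\}$. The five requirements become:
\begin{enumerate}
\item $A_j\hat U\le Wb_j$;
\item $f^-T\le gW\le f^+T$;
\item $\sqrt{(3h-2z^+)/g}\le T\le\sqrt{(3h-2z^-)/g}$;
\item bounds on $\int_{\tau_{j-1}}^{\tau_j}T\,d\tau$;
\item $T'=0$ and $A_m(\hat X+\hat X')\le Tb_m$ at $\tau_m$, by \eqref{dcm}.
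\end{enumerate}
All are linear. Items 1)--3) also imply the conditions for the converse in Theorem \ref{thm_lin}.

The constraint \eqref{reach} is equivalent to $z\le R$, which is a lower bound on $T$, together with
\begin{equation*}
 |\hat X-a_jT|\le\varphi(T):=T\sqrt{R^2-z^2}.
\end{equation*}
Using $dz/dT=-gT$ and $gT^2=3h-2z$, we find for $0<z<R$ that
\begin{equation*}
 \frac{d^2\varphi}{dT^2}=\frac{gT\,\big(5R^2z-3z^3-3hR^2\big)}{(R^2-z^2)^{3/2}}.
\end{equation*}
The maximum of $5R^2z-3z^3$ over $z>0$ is $10\sqrt5R^3/9$, attained at $z=\sqrt5R/3$. Under \eqref{thr}, $\varphi$ is therefore concave, and the constraint is convex.

\end{document}
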